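\documentclass{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ho}{H^{\circ}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\load}{load}

\begin{document}

\title{A Randomized $(3/2+\varepsilon)$-Approximation Algorithm for the Metric Hamiltonian $p$-Median Problem with $p\le\lceil n/8\rceil$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In the metric Hamiltonian $p$-median problem, $n$ points must be partitioned into exactly $p$ cycles, each with at least three vertices, at minimum total weight. We show that the ratio of Christofides for $p=1$ extends to a linear number of cycles: for every fixed $\varepsilon>0$, a randomized polynomial time algorithm attains the ratio $3/2+\varepsilon$ whenever $p\le\lceil n/8\rceil$. It attains the ratio $5/3$ whenever $p\le\lceil n/5\rceil$, which includes the whole range in which the ratio 3 was known. If at most $p$ cycles are required instead of exactly $p$, the ratio $3/2+\varepsilon$ holds for every $p$.

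\noindent{\bf Keywords:} Hamiltonian $p$-median problem, approximation algorithms, parity correction, primal-dual method, matching

\section{Introduction}

Let $G=(V,E)$ be a complete graph on $n$ vertices whose edge weights $c_e\ge0$ obey the triangle inequality, and let $1\le p\le\lfloor n/3\rfloor$. A 2-factor is a set of disjoint cycles, each with at least three vertices, that covers $V$. The Hamiltonian $p$-median problem (H$p$MP) is to find a lightest 2-factor with exactly $p$ cycles. The number $p$ is part of the input.

For $p=1$ this is the metric traveling salesman problem (TSP). There, the ratio $3/2$ of Christofides \cite{Chr} and Serdyukov \cite{Ser} stood for decades before being lowered by a minute constant \cite{KKO}. It is therefore the natural target for the H$p$MP.

The problem goes back to Branco and Coelho \cite{BC}. Soares and Pereira \cite{SP} obtained the ratio 3 for $p\le\lceil(n-2\lceil n/5\rceil)/3\rceil$ by merging or splitting the cycles of a minimum weight 2-factor, and asked for better ratios. Barrett et al.\ \cite{BBLR} obtained the ratio 4 for $p\le n/5$ and 51 for larger $p$. If cycles with one or two vertices are admitted, doubling a spanning forest gives the ratio 2; see \cite{KN}. For the related problem in which every tour contains a prescribed depot, Zhao et al.\ \cite{ZLX} recently obtained $1+1/\sqrt2$.

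This paper gives a randomized algorithm with ratio $3/2+\varepsilon$ for $p\le\lceil n/8\rceil$ and ratio $5/3$ for $p\le\lceil n/5\rceil$. The second range contains that of \cite{SP}. For 2-factors with at most $p$ cycles, the ratio is $3/2+\varepsilon$ for every $p$. The running time is polynomial for fixed $\varepsilon$.

As in \cite{SP}, we start from a 2-factor and either split or merge, and merging is the hard case. The parities of a forest can be corrected with half of an optimal solution if each optimal cycle contains an even number of odd vertices. We arrange this by deleting forest edges. The deletions may leave components too small to become cycles, and the analysis has very little slack with which to repair them. Our main device is an upper bound on the number of components that gives a half credit for such pieces and can still be optimized by matching. We combine it with a forest whose growth is timed to pay for the rest of the repair.

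Several tools are borrowed. The forest comes from the method of Goemans and Williamson \cite{GW}, with prescribed stopping times as in \cite{KLS}, and changing it gradually with the Lagrangian multiplier is in the spirit of Garg \cite{Garg}. A primal-dual forest is also combined with parity correction inside each optimal tour in \cite{ZLX}. We use the random ball carving of \cite{LS,Bar}, which was applied in \cite{FLM} to preserve an unknown subgraph. The patching of matchings along an alternating cycle follows Berger et al.\ \cite{BBGS}.

Section \ref{sec:alg} contains the algorithm and its analysis. Section \ref{sec:conc} states what remains open.

\section{The Approximation Algorithm}\label{sec:alg}

We begin with notation. A multiset $H$ of edges is identified with the multigraph $(V,H)$. Its weight is $c(H)$, the set of ends of its edges is $V(H)$, and its number of components, isolated vertices included, is $\kappa(H)$. A component is \emph{small} if it has at most two vertices. A \emph{cover} is a multiset with even degrees and no small component. Shortcutting Eulerian tours turns a cover $H$ into a 2-factor with $\kappa(H)$ cycles and no larger weight. We write $a^+=\max\{a,0\}$ and $c_{\max}=\max_e c_e$. All constants in $O(\cdot)$ are absolute.

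Let $H^*$ be an optimal H$p$MP solution, and let $\Ho$ be a lightest 2-factor with at most $p$ cycles. Thus $c(\Ho)\le c(H^*)$. If $c(\Ho)=0$, we find such a 2-factor by taking one cycle on each class of vertices at mutual distance zero, and Lemma \ref{lem:split} below finishes the work. So assume $c(\Ho)>0$. Among the numbers $2^ic_e$ with $0\le i\le\lceil\log_2n\rceil$ there is a $\Gamma$ with $c(\Ho)\le\Gamma\le2c(\Ho)$. Let $\delta<1$ be a sufficiently small constant multiple of $\varepsilon$, and put
\[
\Delta=\delta\Gamma,\qquad \eta=\Delta/n^2 .
\]
We can afford additive errors of $O(\Delta)$.

The vertices will be partitioned into \emph{cells} of diameter at most $\Delta$. An edge is \emph{inner} if its ends are in the same cell. A \emph{frame} is a multiset $Y$ with no component of exactly two vertices. We let $\cC(Y)$ be the set of covers $H\supseteq Y$ such that $H-Y$ consists of inner edges. Whenever $H-Y$ contains three copies of an edge, we tacitly delete two of them. This affects neither parities nor adjacencies.

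Let $T$ be a spanning forest with a root in each tree. The \emph{branches} at a vertex $v$ partition $V\setminus\{v\}$ as follows. Each child of $v$ forms a branch together with its descendants. All remaining vertices, including those of other trees, form one more branch. A \emph{hit} of $H$ is a pair $(v,X)$ such that $X$ is a branch at $v$ containing a neighbor of $v$ in $H$. Define
\[
b_T(H)=n-\tfrac12\,(\text{number of hits of }H).
\]
This will serve as an upper bound on $\kappa(H)$.

The method is given in Algorithm \ref{alg}. An iteration is abandoned if one of its steps cannot be carried out as described.

\begin{algorithm}[htbp]
\begin{algorithmic}[1]
\For{each candidate $\Gamma>0$, each of $\lceil4(2n)^{4/\delta}\rceil$ independent partitions from Lemma \ref{lem:cells}, and each pair of edge sets $Z,R$ within the size bounds of Lemma \ref{lem:frame}}
\State Find a lightest 2-factor $F\supseteq Z\cup R$ whose edges outside $Z$ are inner.
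\If{$\kappa(F)\le p$}
\State Record $F$. If $p\le\lceil n/5\rceil$, split it into $p$ cycles by Lemma \ref{lem:split} and record the result.
\Else
\State Form the frames $Y_0,Y_1$ of Section \ref{sec:frames} and the rooted forests of Lemma \ref{lem:forests}.
\For{each of these forests $T$ and each $\sigma\in\{0,1\}$}
\State For $\mu=0,\eta,\ldots,\Delta$, find $H_\mu\in\cC(Y_\sigma)$ minimizing $c+\mu b_T$.
\State Link each $H_\mu$ to $H_{\mu+\eta}$ by Proposition \ref{pro:match}(b), with multiplier $\mu$.\label{st:link}
\State In each cover obtained, while there are more than $p$ components, add two copies of a lightest inner edge joining different components.\label{st:merge}
\EndFor
\State Let $H$ be the lightest resulting cover.\label{st:best}
\State Bring $H$ to exactly $p$ components by Lemma \ref{lem:exact}, shortcut, and record the result.
\EndIf
\EndFor
\State {\bf Return} the lightest recorded 2-factor with exactly $p$ cycles, or with at most $p$ cycles if that is what is required.
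\end{algorithmic}
\caption{Randomized algorithm for the H$p$MP.}
\label{alg}
\end{algorithm}

\subsection{Choosing the cells and the frames}\label{sec:frames}

\begin{lemma}\label{lem:cells}
Let $M_0=\lceil64/\delta^2\rceil$. One can sample a partition into cells of diameter at most $\Delta$ such that, with probability at least $\frac12(2n)^{-4/\delta}$, all but at most $M_0$ edges of $\Ho$ are inner.
\end{lemma}
\begin{proof}
While there is an unassigned vertex $v$, draw $\rho$ from the exponential distribution of rate $\beta=4\ln(2n)/\Delta$. Form a cell from the unassigned vertices within distance $\min\{\rho,\Delta/2\}$ of $v$.

Consider one iteration and the edges of $\Ho$ with both ends unassigned. Let $\nu(\rho)$ count those with exactly one end within distance $\rho$ of $v$, and let $w(\rho)=\int_0^\rho\nu$. By the triangle inequality, $w(\rho)$ is at most the weight of those with an end within distance $\rho$. Call $\rho\in[0,\Delta/2]$ \emph{good} if $\nu(\rho)\le M_0w(\rho)/\Gamma$, and \emph{bad} otherwise. If all radii drawn are good, their values of $w$ sum to at most $\Gamma$, so at most $M_0$ edges are cut.

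At a bad radius we have $\nu\ge1$ and $\nu>M_0w/\Gamma$, so the derivative of $\ln(1+M_0w/\Gamma)$ is at least $M_0/(2\Gamma)$. The bad radii therefore have measure at most $2\Gamma\ln(1+M_0)/M_0\le\Delta/4$. Let $g(\rho)$ be the measure of the good radii in $[0,\rho]$. Since $\nu\ge1$ at bad radii, $\rho\le g(\rho)+w(\rho)$ for $\rho\le\Delta/2$. Hence
\[
\mathbb E\big[\mathbf 1_{\rho\text{ good}}\,e^{\beta w(\rho)}\big]\ge\int_{\text{good}}\beta e^{-\beta g(\rho)}d\rho\ge1-e^{-\beta\Delta/4}=1-\frac1{2n}.
\]
Conditioning successively on the at most $n$ iterations gives $e^{\beta\Gamma}\Pr[\text{all radii good}]\ge(1-\frac1{2n})^n\ge\frac12$.
\end{proof}

Each draw selects one of at most $n$ balls. Rounding these probabilities to polynomially many bits has a negligible effect, so the sampling takes polynomial time. From now on, fix a partition for which the event of Lemma \ref{lem:cells} occurs.

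For $Z\subseteq\Ho$, let $N(Z)$ consist of the edges of $Z$ together with the two edges before and the two edges after each of them on its cycle.

\begin{lemma}\label{lem:frame}
There are a number $M$ with $10M_0\le M\le2^{O(1/\delta)}$ and a set $Z\subseteq\Ho$ with $|Z|\le M$ such that:
\begin{enumerate}
\item[(a)] the edges of $Q=\Ho\setminus Z$ are inner and have weight at most $\gamma=10\Delta/M$;
\item[(b)] every nontrivial component of $Z$ is a cycle or a path with at least five edges;
\item[(c)] the set $R=N(Z)\setminus Z$ has $|R|\le4M$ and $c(R)\le\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z_0$ be the set of edges of $\Ho$ that are not inner, and let $M_i=10^iM_0$. To obtain $Z_{i+1}$, add to $Z_i$ the $M_i$ heaviest edges of $\Ho\setminus Z_i$ (all of them, if fewer remain) and apply $N$. Then $|Z_i|\le M_i$. Some even $i<2\lceil1/\delta\rceil$ has $c(Z_{i+2}\setminus Z_i)\le\Delta$. Take $Z=Z_{i+1}$ and $M=M_{i+1}$. Every edge of $Q$ weighs at most $\Delta/M_i=\gamma$, and $R\subseteq Z_{i+2}\setminus Z_i$. Part (b) holds for every set of the form $N(\cdot)$.
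\end{proof}

We analyze the iteration that uses these $Z$ and $R$. In it $c(F)\le c(\Ho)$, since $\Ho$ is a candidate for $F$. The two frames are $Y_1=Z$ and the multiset $Y_0$ obtained from $Z$ by doubling its path components. All degrees of $Y_0$ are even.

The components of $Q$ are called \emph{segments}. At most $p$ segments are cycles and at most $M$ are paths, possibly with one vertex. Sums over $C$ will range over the segments that are cycles.

\subsection{Bounding the number of components}

\begin{lemma}\label{lem:count}
For every $H$ and $T$ we have $\kappa(H)\le b_T(H)\le n$.
\end{lemma}
\begin{proof}
Join all roots to a new vertex, obtaining a tree $\hat T$. The branches at $v$ correspond to the edges of $\hat T$ at $v$. For a component $K$ of $H$, take the smallest subtree of $\hat T$ containing $K$. The number of hits at $v\in K$ is at most the degree of $v$ in this subtree. All its leaves are in $K$, so these degrees sum to at most $2|K|-2$. Now sum over $K$.
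\end{proof}

The next proposition is proved in Section \ref{sec:match}.

\begin{proposition}\label{pro:match}
Let $Y$ be a frame with $\cC(Y)\ne\emptyset$, let $T$ be a rooted forest, let $0\le\mu\le\Delta$, and put $\varphi=c+\mu b_T$. In polynomial time one can:
\begin{enumerate}
\item[(a)] minimize $\varphi$ over $\cC(Y)$;
\item[(b)] link any $H,H'\in\cC(Y)$ by a sequence in $\cC(Y)$ in which consecutive members differ in $O(1)$ edges and every member has $\varphi\le\max\{\varphi(H),\varphi(H')\}+O(\Delta)$.
\end{enumerate}
\end{proposition}

\subsection{Growing the forests}

Let $G_t$ be the graph of inner edges of weight at most $t$. For $v\notin V(Z)$, let $r(v)$ be the least $t$ for which the component of $v$ in $G_t$ is not small. It is at most the larger weight of the two edges of $Q$ at $v$. For $v\in V(Z)$, put $r(v)=0$. Thus $r\le\gamma\le\Delta$; iterations with some $r(v)>\Delta$ are abandoned. For a vertex set $K$ and a multiplier $\lambda\ge0$, define
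\[
r(K)=\max_{v\in K}r(v),\qquad
\tau_\lambda(K)=\lambda+\big(r(K)-\tfrac\lambda2\big)^+,\qquad
\omega_\lambda(K)=\big(\min\{r(K),\lambda\}-\tfrac\lambda2\big)^+ .
\]
We will use the relations
\begin{equation}\label{eq:omega}
\omega_\lambda(K)=\tau_\lambda(K)-\max\{r(K),\lambda\},\qquad 2\omega_\lambda(K)\le\min\{r(K),\lambda\}.
\end{equation}

\begin{lemma}\label{lem:forests}
In polynomial time one can compute rooted forests $T_0,\ldots,T_I$ of inner edges and multipliers $0=\lambda_0\le\cdots\le\lambda_I=\Delta$ such that $\lambda_i-\lambda_{i-1}\le\eta$, $|b_{T_i}(H)-b_{T_{i-1}}(H)|\le1$ for all $H$, and each pair $(T,\lambda)=(T_i,\lambda_i)$ satisfies
\begin{equation}\label{eq:forest}
c(T)+\sum_{K\text{ tree of }T}\tau_\lambda(K)\le\int_0^\lambda\kappa(G_t)\,dt+\sum_{e\in Q}(c_e-\lambda)^++\sum_C\omega_\lambda(C)+O(\Delta).
\end{equation}
\end{lemma}
\begin{proof}
We maintain a description of an entire primal-dual run and modify it in small steps.

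\emph{States.} A state gives each vertex a clock $x(v)$ and each inner edge a value $\key(e)$, both multiples of $\eta$. Initially the clocks are $0$ and the keys are $3\Delta$. The \emph{$t$-clusters} are the components formed by the edges of key at most $t$. A vertex is \emph{alive} at time $t$ if $x(v)>t$, and a $t$-cluster is \emph{active} if it contains such a vertex.

Let $a(t)$ be the number of active $t$-clusters, and let $\ell_t(e)$ be half the number of those containing exactly one end of $e$. Let $\sep(e)$ be the first time at which the ends of $e$ share a cluster, and let $\load(e)=\int_0^{\sep(e)}\ell_t(e)\,dt$. An edge is \emph{overloaded} if $\load(e)>c_e+\eta$.

There is one phase for each $\lambda=0,\eta,\ldots,\Delta$. In it we raise the clocks, one at a time and by $\eta$ at a time, until each $x(v)$ equals $\tau_\lambda(\{v\})$ rounded up to a multiple of $\eta$. After each raise, and for as long as there are overloaded edges, we take one with the largest $\sep(e)$ and set $\key(e)=\sep(e)-\eta$. This merges two clusters during one time interval of length $\eta$ and changes no other cluster. Clocks only increase and keys only decrease, so there are $O(n^4)$ operations.

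We keep the states from the end of phase $0$ onward. A state within phase $\lambda+\eta$ is labeled $\lambda$, and the last state of each phase is listed again with that phase's own multiplier. A state with label $\lambda$ then satisfies
\begin{equation}\label{eq:clock}
\tau_\lambda(\{v\})\le x(v)\le\tau_\lambda(\{v\})+2\eta<2\Delta\qquad(v\in V).
\end{equation}

We also maintain a forest $S$ of edges with keys below $3\Delta$ whose edges of key at most $t$ span the $t$-clusters, for every $t<3\Delta$. When the key of $e\notin S$ is lowered, we add $e$ and, if a cycle arises, delete an edge of largest key from it.

\emph{Loads.} In every state,
\begin{equation}\label{eq:load}
c_e\le\load(e)\le\key(e)\quad(e\in S),\qquad \load(e)\le c_e+3\eta\quad(e\text{ inner}).
\end{equation}
For the first claim, note that $\sep(e)=\key(e)$ on $S$. Just after this key was last lowered, the load of $e$ exceeded $c_e$. Since then, the set of times at which a given vertex lies in an active cluster has only grown.

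For the second claim, we show that $\int_0^{\sep(f)-\eta}\ell_t(f)\,dt\le c_f+2\eta$ is preserved for every $f$. An operation adds at most $\eta$ to a load, so this is clear if $f$ is not overloaded. Otherwise the operation lowers the key of some $e$ with $\sep(e)\ge\sep(f)$. It then changes nothing before time $\sep(f)-\eta$, and $\sep(f)$ does not increase.

\emph{The integral of $a$.} Fix a state with label $\lambda$. For $t<\lambda$ every vertex is alive. An edge between different $t$-clusters then has load greater than $t$, so $a(t)\le\kappa(G_{t-3\eta})$ by \eqref{eq:load}. For $t\ge\lambda$, each active cluster is of one of three kinds.
\begin{itemize}
\item It is left by at least two edges of $Q$. There are at most $\sum_{e\in Q}\ell_t(e)$ such clusters, and $\int_\lambda^\infty\ell_t(e)\,dt\le(c_e-\lambda)^++3\eta$.
\item It meets $V(Z)$. There are at most $\min\{2M,n\}$ such clusters, and none is active after time $\lambda+\gamma+2\eta$. They contribute $O(\Delta)$.
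\item It is a union of cycles of $Q$. Charge it to such a cycle $C$ with an alive vertex. The cluster is connected in $G_t$ by \eqref{eq:load}, so $\max\{r(C),\lambda\}\le t<\tau_\lambda(C)+2\eta$. By \eqref{eq:omega}, the total charge to $C$ is at most $\omega_\lambda(C)+2\eta$.
\end{itemize}
Thus $\int_0^\infty a(t)\,dt$ is at most the right side of \eqref{eq:forest}.

\emph{Pruning.} For $T\subseteq S$, a \emph{dead end} at time $t$ is an inactive $t$-cluster left by exactly one edge of $T$. A pruning step deletes that edge. Every forest obtained from $S$ by pruning steps has the following property.
\begin{quote}
($*$) For each $t$-cluster $X$, the vertices of $X$ that are alive at time $t$, or are ends of edges of $T$ leaving $X$, all lie in one tree of $T$.
\end{quote}
Indeed, $S$ has this property, and paths in $S$ between vertices of a cluster stay in that cluster. Suppose we delete the edge $e$ of a dead end $X_0$. Only clusters $X$ containing both ends of $e$ can be harmed. Such a cluster belongs to a later time and contains $X_0$. None of the vertices named in ($*$) lies in $X_0$, so no path between them uses $e$.

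Suppose that such a forest $T$ has at most four dead ends at each time. Let $a'(t)$ count the trees of $T$ with an alive vertex. Contracting the $t$-clusters turns $T$ into a forest. By ($*$), exactly $a'(t)$ of its trees contain an active cluster. In these trees all inactive clusters have degree at least two, except for at most four leaves. Summing degrees gives $\sum_{e\in T}\ell_t(e)\le a(t)-a'(t)+2$. We integrate over $[0,3\Delta]$ and use \eqref{eq:clock} and \eqref{eq:load} to get
\[
c(T)+\sum_K\tau_\lambda(K)\le\int_0^\infty a(t)\,dt+6\Delta .
\]
So $T$ satisfies \eqref{eq:forest}.

\emph{Moving between states.} Pruning never deletes an edge of a subforest that has no dead ends. Hence exhaustive pruning of $S$ has a unique result, the \emph{core} of the state. We link the cores of consecutive states.

Mark the vertex whose clock is raised, or the ends of the edge whose key is lowered and of the edge it replaces. At most four vertices are marked. The clusters without marked vertices, their activity, and the edges of $S$ leaving them are the same in both states. Prune unmarked dead ends exhaustively, using the same steps in both states. The two resulting forests differ by at most one deletion and one insertion, and each has at most four dead ends at each time. The forest between the deletion and the insertion also satisfies \eqref{eq:forest}, because a deletion raises the left side by at most $2\Delta$.

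From each of the two forests, continue to its core by always pruning a dead end $X_0$ of the earliest possible time $t_0$. We check that the bound of four persists. Let $e$ be the deleted edge. At a time $t<t_0$ there were no dead ends, and at most two appear. At a time $t\ge t_0$ nothing changes unless $e$ leaves the $t$-cluster $X\supseteq X_0$. In that case $X$ was a dead end by ($*$), since no edge of $T$ joins $X_0$ to $X\setminus X_0$. So one dead end disappears and at most one appears.

We now have a sequence of forests that changes by one edge at a time, and it remains to choose roots. Before an edge is inserted or deleted, move the root of each tree concerned to an end of that edge, one edge at a time. On insertion, one end remains a root; on deletion, both ends are roots. List every rooted forest along the way. Each step changes the branches at no more than two vertices, and at each of them it merges two branches or splits one in two. Thus $b_T$ changes by at most one.
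\end{proof}

\subsection{Correcting the parities}

The following lemma is the source of the ratio $3/2$. Its covers depend on $\Ho$ and are used only in the analysis. We need Greene's exchange theorem \cite{Gre}: if $T$ and $A$ are bases of a matroid and $A$ is partitioned into $A_1,A_2$, then $T$ has a partition into $P,D$ such that $P\cup A_1$ and $D\cup A_2$ are bases.

\begin{lemma}\label{lem:parity}
Let $(T,\lambda)$ be a pair from Lemma \ref{lem:forests}. There are a number $m\in[0,n]$ and covers $W_\sigma\in\cC(Y_\sigma)$, $\sigma\in\{0,1\}$, such that $b_T(W_0)\le m$, $b_T(W_1)\le m$, and
\[
\tfrac12\big(c(W_0)+c(W_1)\big)+\lambda m\le\tfrac32c(\Ho)+\lambda(p+M)+O(\Delta).
\]
\end{lemma}
\begin{proof}
\emph{Deleting edges.} Form the bipartite graph in which a tree of $T$ is adjacent to each segment that it meets, and take a maximal forest of this graph. For each edge of that forest, choose a vertex of greatest depth in the corresponding intersection of a tree and a segment. Let $U$ be the set of chosen vertices. Every tree and every segment meets $U$. By rooting the bipartite forest, we can assign each vertex of $U$ to a tree or segment containing it, with no tree or segment used twice.

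Introduce three sets of artificial edges. The set $L$ contains, for each segment, a spanning tree on its vertices in $U$. The set $A_1$ contains, for each tree of $T$, a spanning tree on its vertices in $U$. The set $A_2$ joins each vertex outside $U$ to one vertex of $U$ in its segment. Both $T\cup L$ and $A_1\cup A_2\cup L$ are forests with the same components as $T\cup Q$.

Apply Greene's theorem in the graphic matroid with $L$ contracted, obtaining $T=P\cup D$. As $A_1\cup L$ touches only $U$, every component of $P$ meets $U$. As the components of $A_2\cup L$ are the segments, $D$ is a maximal forest of the multigraph obtained from $T$ by contracting the segments.

In each component of $T\cup Q$, an even number of segments have an odd sum of $P$-degrees. We can therefore add edges of $D$ to $P$ to get a forest $B$ whose degrees have an even sum on every segment. Let $D'=T\setminus B\subseteq D$. Every component of $B$ meets $U$.

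\emph{Two corrections.} Choose $J_0\subseteq Q$ with the same odd vertices as $B$, and let $J_1=Q\setminus J_0$. Both multisets $W'_\sigma=Y_\sigma+B+J_\sigma$ have even degrees. Their average weight is at most
\begin{equation}\label{eq:avg}
c(B)+\tfrac12c(Q)+\tfrac32c(Z).
\end{equation}
Call a component of $B$ \emph{fragile} if it avoids $V(Z)$ and is a single vertex or a single edge belonging to $Q$. Since $B$ and $J_\sigma$ are simple, every small component of $W'_\sigma$ is fragile. Conversely, two edges of $Q$ leave a fragile component $K$. By parity, one of $J_0,J_1$ contains both and the other contains neither. So $K$ is a component of exactly one of $W'_0,W'_1$, where it is an isolated vertex or a doubled edge.

We repair $W'_\sigma$ as follows. While there is a small component, take a lightest inner edge $xy$ among all those leaving small components. One exists, because $Q$ leaves every small component. If the current component of $x$ is a fragile pair, let $\bar x$ be its other vertex and delete one copy of $x\bar x$. Otherwise let $\bar x=x$. Treat $y$ in the same way, and add $xy$ and $\bar x\bar y$. This step preserves even degrees, lowers the number of small components, and costs at most $2c_{xy}$. Let $W_\sigma\in\cC(Y_\sigma)$ be the result. It still contains $B$.

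\emph{Counting hits.} The edges of $B$ give $2|B|$ hits. We claim that each fragile component $K$ has a further hit at one of its vertices, in both covers. For a single vertex this is clear. Otherwise let $K=\{u,v\}$, where $u$ is the parent of $v$, and let $X$ be the branch at $u$ containing $v$. It suffices that $u$ have a neighbor outside $X$, or that $v$ have a neighbor in $X$.

Suppose that $J_\sigma$ contains the edges leaving $K$. Since $K$ meets $U$, the vertex $v$ has greatest depth in the intersection of its tree and its segment. So the other neighbor of $u$ in $Q$ is outside $X$.

Suppose instead that $K$ is repaired. Then $u$ and $v$ receive neighbors outside $K$ that are equal, or adjacent in $T$. As $uv$ is the only edge of $T$ leaving $X$, these neighbors are both in $X$ or both outside it. Either way the claim holds.

If $d$ is the number of fragile components, we may therefore take
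\begin{equation}\label{eq:m}
m=n-|B|-d/2=\kappa(T)+|D'|-d/2 .
\end{equation}

\emph{The cost of the repair.} Let $d_t\le d$ count the small components of $B\cup G_t$ that are unions of fragile components. Consider the repair of $W'_\sigma$ just before its first step with $c_{xy}>t$. Each small component present is counted by $d_t$, and the number of these components bounds the number of remaining steps. No set occurs in this way for both values of $\sigma$. So the two repairs together have at most $d_t$ steps with $c_{xy}>t$, and their average cost is at most
\begin{equation}\label{eq:repair}
\int_0^\infty d_t\,dt\le\frac{\lambda d}2+\int_{\lambda/2}^\infty d_t\,dt .
\end{equation}
All vertices of a set counted by $d_t$ have $r>t$. Let $h_t$ be the number of trees $K$ of $T$ with $r(K)>t$.

For $t<\lambda$, use the fact that each counted set meets $U$. The assignment of $U$ shows that $d_t$ is at most $h_t$ plus the number of segments with $r>t$. The path segments contribute at most $M\gamma=O(\Delta)$ to the integral.

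For $t\ge\lambda$, consider a component of $T\cup G_t$ containing $j\ge1$ counted sets. It contains a tree counted by $h_t$ and at least $j-1$ edges of $D'$ heavier than $t$. So $d_t\le h_t+|\{e\in D':c_e>t\}|$. Altogether,
\[
\int_{\lambda/2}^\infty d_t\,dt\le\sum_{K\text{ tree of }T}\big(r(K)-\tfrac\lambda2\big)^++\sum_C\omega_\lambda(C)+\sum_{e\in D'}(c_e-\lambda)^++O(\Delta).
\]

\emph{Summing up.} Combine this with \eqref{eq:avg}, \eqref{eq:m} and \eqref{eq:repair}. The terms $\lambda d/2$ cancel, and each $e\in D'$ contributes $-c_e+\lambda+(c_e-\lambda)^+=(\lambda-c_e)^+$. Using \eqref{eq:forest}, the left side of the inequality in the lemma is at most
\begin{equation}\label{eq:total}
\tfrac12c(Q)+\tfrac32c(Z)+\sum_{e\in Q}(c_e-\lambda)^++\Big[\int_0^\lambda\kappa(G_t)\,dt+\sum_{e\in D'}(\lambda-c_e)^++2\sum_C\omega_\lambda(C)\Big]+O(\Delta).
\end{equation}
Since $D'$ is a forest after the segments are contracted,
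\[
\kappa(G_t)+|D'\cap G_t|\le\kappa(Q\cap G_t)=\kappa(Q)+|Q\setminus G_t|-z_t,
\]
where $z_t$ counts the cycles of $Q$ with an edge heavier than $t$. Each cycle $C$ has an edge of weight at least $r(C)$. Integrating over $[0,\lambda]$, we find that the bracket in \eqref{eq:total} is at most
\[
\lambda\kappa(Q)+\sum_{e\in Q}\min\{c_e,\lambda\}+\sum_C\big(2\omega_\lambda(C)-\min\{r(C),\lambda\}\big).
\]
The last sum is nonpositive by \eqref{eq:omega}. Hence \eqref{eq:total} is at most $\frac32c(Q)+\frac32c(Z)+\lambda\kappa(Q)+O(\Delta)$, and $\kappa(Q)\le p+M$.
\end{proof}

\begin{proposition}\label{pro:atmost}
The cover $H$ of step \ref{st:best} has $\kappa(H)\le p$ and $c(H)\le\frac32c(\Ho)+O(\Delta)$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:parity} to $(T_i,\lambda_i)$. Let $m_i$ be the number obtained and $w_i$ the average weight of the two covers. For a common bound $\Lambda=\frac32c(\Ho)+O(\Delta)$ we have $w_i+\lambda_i(m_i-p-M)\le\Lambda$. Put $\bar p=p+M+\Lambda/\Delta$, so that $\bar p=p+O(M)$. Since $\lambda_I=\Delta$, we have $m_I\le\bar p$.

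Take the first $i$ with $m_i\le\bar p$. If $i=0$, then $w_0\le\Lambda$. Otherwise choose $\theta\in[0,1]$ with $\theta m_{i-1}+(1-\theta)m_i=\bar p$. Then
\[
\theta w_{i-1}+(1-\theta)w_i\le\Lambda+(\lambda_i-\lambda_{i-1})\,\theta(m_{i-1}-\bar p)\le\Lambda+\eta n\le\Lambda+\Delta .
\]
Let $T=T_i$ and $\hat p=\min\{n,\bar p+1\}$. The bound $m$ of Lemma \ref{lem:parity} is the same for both frames. So in either case there are a $\sigma$ and a distribution on $\cC(Y_\sigma)$ under which $c$ has mean at most $\Lambda+\Delta$ and $b_T$ has mean at most $\hat p$. For this $T$ and $\sigma$, every minimizer $H_\mu$ satisfies
\[
c(H_\mu)+\mu\big(b_T(H_\mu)-\hat p\big)\le\Lambda+\Delta .
\]
By Proposition \ref{pro:match}(b), and since $\eta\hat p\le\Delta$, each member of the sequence built in step \ref{st:link} has $c+\mu(b_T-\hat p)\le\Lambda+O(\Delta)$ for some $\mu\ge0$.

If $b_T(H_0)\le\hat p$, select $H_0$. Otherwise select the last member with $b_T>\hat p$. Either it has a successor, and then $b_T\le\hat p+O(1)$, or it is $H_\Delta$, and then $b_T\le\hat p+\Lambda/\Delta+1$. In all cases the selected cover has weight at most $\Lambda+O(\Delta)$. By Lemma \ref{lem:count}, it has at most $p+O(M)$ components.

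This cover contains $Z$. As long as it has more than $p$ components, some edge of $Q$ therefore joins two of them. So step \ref{st:merge} adds weight $O(M\gamma)=O(\Delta)$.
\end{proof}

\subsection{Obtaining exactly $p$ cycles}

We first split cycles, refining the corresponding step of \cite{SP} by averaging over rotations.

\begin{lemma}\label{lem:split}
Let $F$ be a 2-factor with $\kappa(F)\le p\le\lceil n/5\rceil$. In polynomial time one can find a 2-factor with exactly $p$ cycles and weight at most $\min\{\frac53c(F),\frac32c(F)+c_{\max}\}$. If $p\le\lceil n/8\rceil$, its weight is at most $\frac32c(F)$.
\end{lemma}
\begin{proof}
Consider a cycle with $k$ vertices and weight $w$, and let $1\le j\le\lfloor k/3\rfloor$. We can replace it by $j$ cycles in three ways. Each bound holds on average over the $k$ rotations, and we take the best rotation.
\begin{enumerate}
\item[(i)] Close $j-1$ consecutive disjoint three-vertex paths into triangles, and shortcut the cycle past them. The weight is at most $(1+4(j-1)/k)w$.
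\item[(ii)] Delete $j$ edges so as to leave paths with at least three vertices each, double the paths, and shortcut. The weight is at most $2(1-j/k)w$.
\item[(iii)] Form the triangles of (i), and close the remaining path by one edge. Charging that edge to $c_{\max}$ gives the bound $(1+j/k)w+c_{\max}\le\frac43w+c_{\max}$.
\end{enumerate}
If $p\le\lceil n/8\rceil$, choose numbers $1\le j\le\lceil k/8\rceil$ that sum to $p$ over the cycles of $F$, and use (i).

In general $\lfloor k/3\rfloor\ge k/5$, so numbers $1\le j\le\lfloor k/3\rfloor$ with sum $p$ exist. The better of (i) and (ii) is at most $\frac53w$: use (i) if $j\le k/6$ and (ii) otherwise. We may also arrange that $j\in\{1,\lfloor k/3\rfloor\}$ on all cycles but one. Those cycles cost at most $\frac32w$, since $\lfloor k/3\rfloor\ge k/4$ for $k\ge6$. On the exceptional cycle use (iii).
\end{proof}

The cover of Proposition \ref{pro:atmost} may have far fewer than $p$ components, and splitting it would be too expensive. We move it toward a cover with too many components instead.

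\begin{lemma}\label{lem:exact}
Suppose that the 2-factor $F$ of Algorithm \ref{alg} has $\kappa(F)>p$, and that $H\in\cC(Y_\sigma)$ has $\kappa(H)\le p$. In polynomial time one can find a cover with exactly $p$ components and weight at most $\max\{c(H),\frac32c(F)\}+O(\Delta)$.
\end{lemma}
\begin{proof}
It suffices to find a frame $Y$ and covers $H',F'\in\cC(Y)$ within the stated weight bound such that $\kappa(H')\le p\le\kappa(F')$. Indeed, link them by Proposition \ref{pro:match}(b) with $\mu=0$. The first member with at least $p$ components has $p+O(1)$ components. While it has more than $p$, some edge of $H'-Y$ joins two of them. That edge is inner, so adding it twice costs at most $2\Delta$.

If $\sigma=1$, take $Y=Z$, $H'=H$ and $F'=F$.

Let $\sigma=0$. By Lemma \ref{lem:frame}(b), each cycle of $F$ containing a path component of $Z$ has $k\ge6$ vertices. Apply construction (ii) to each such cycle, with $j=\lfloor k/3\rfloor$ and without shortcutting. Then add two copies of $R$. The resulting cover $F'$ has weight at most $\frac32c(F)+2\Delta$. It uses only edges of $F$, so $\kappa(F')>p$.

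Let $Z^-$ be the set of edges of $Z$ that were deleted, and put $Y=Y_0-2Z^-+2R$. At each end of an edge of $Z^-$, the next two edges of $F$ belong to $N(Z)\setminus Z^-$. So these ends lie in components of $Y$ that are not small. Thus $Y$ is a frame, and $F'\in\cC(Y)$.

Starting from $H+2R$, remove two copies of each edge of $Z^-$, one edge at a time. Every multiset obtained contains $Y$ and is therefore a cover. Each removal adds at most one component. If the count ever equals $p$, we are done. Otherwise we end with the required $H'\in\cC(Y)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let the weights satisfy the triangle inequality, and fix $0<\varepsilon\le1/6$. Algorithm \ref{alg} runs in polynomial time. With probability at least $1/2$ it finds:
\begin{enumerate}
\item[(a)] if $p\le\lceil n/8\rceil$, an H$p$MP solution of weight at most $(\frac32+\varepsilon)c(H^*)$;
\item[(b)] if $p\le\lceil n/5\rceil$, an H$p$MP solution of weight at most $\min\{\frac53c(H^*),(\frac32+\varepsilon)c(H^*)+c_{\max}\}$;
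\item[(c)] for every $p$, a 2-factor with at most $p$ cycles and weight at most $(\frac32+\varepsilon)c(\Ho)$.
\end{enumerate}
\end{theorem}
\begin{proof}
There are $n^{2^{O(1/\varepsilon)}}$ iterations. Each takes polynomial time; in particular, $F$ is found by the usual reduction of 2-factors to matching \cite{Tut}. For the correct $\Gamma$, the probability that all sampled partitions fail is at most $e^{-2}$, up to the negligible rounding error. Suppose that one succeeds, and consider the sets $Z,R$ of Lemma \ref{lem:frame}.

If $\kappa(F)\le p$, all claims follow from $c(F)\le c(\Ho)\le c(H^*)$ and Lemma \ref{lem:split}. Otherwise Proposition \ref{pro:atmost} and Lemma \ref{lem:exact} give a 2-factor with exactly $p$ cycles and weight at most $\frac32c(\Ho)+O(\Delta)$. Since $\Delta\le2\delta c(\Ho)$, this is at most $(\frac32+\varepsilon)c(\Ho)$ by the choice of $\delta$.
\end{proof}

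It remains to supply the matching construction.

\subsection{Finding and linking covers}\label{sec:match}

\begin{proof}[Proof of Proposition \ref{pro:match}]
Make three copies of each inner edge $uv$. The main copy \emph{serves} both ends, the second serves only $u$, and the third serves only $v$. Given a selection of copies, let $H$ be $Y$ plus the selected copies. Call $v$ \emph{satisfied} if its degree in $H$ is even and, when $v\notin V(Y)$, at least two selected copies serve it.

Every small component of $H$ contains an unsatisfied vertex. Indeed, it avoids $V(Y)$. If it is a pair with even degrees, it has exactly two selected copies, and only one of them can serve both ends. Conversely, every $H\in\cC(Y)$ arises from a selection that satisfies all vertices. Use the main copy of each edge of $H-Y$. If the edge is doubled, at most one of its ends has no other neighbor, and we let the additional copy serve that end.

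We build an auxiliary graph in the manner of Tutte \cite{Tut}. Unspecified weights are zero.
\begin{itemize}
\item Each copy $f$ of $uv$ gives a node $f_u$ at $u$ and a node $f_v$ at $v$, joined by an edge of weight $-c_{uv}$. The copy is selected when this edge is not in the matching.
\item Each branch $X$ at $v$ for which $(v,X)$ is not a hit of $Y$ gives nodes $g_{vX},g'_{vX}$ at $v$, joined by an edge of weight $\mu/2$. Join $g_{vX}$ to each $f_v$ such that $f$ serves $v$ and has its other end in $X$.
\item If $v$ has odd degree in $Y$, add a node $v_0$. Make a clique on all the nodes $f_v$ and $g'_{vX}$ at $v$, together with $v_0$ if it is present.
\item If $v\notin V(Y)$, add nodes $v_1,v_2$. Join them to all $g'_{vX}$ and to all $f_v$ such that $f$ serves $v$.
\end{itemize}

Let $\cM$ be a matching that covers all nodes at $v$. Apart from the nodes of unselected copies, these are matched among themselves, so $v$ has even degree. The partners of $v_1,v_2$ identify two distinct selected copies serving $v$, either directly or through a node $g_{vX}$. So $v$ is satisfied. Moreover, if $g_{vX}g'_{vX}\notin\cM$, then $(v,X)$ is a hit. Thus a perfect matching of weight $w(\cM)$ gives a cover $H\in\cC(Y)$ with
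\begin{equation}\label{eq:gadget}
\varphi(H)\le w(\cM)+w_0,
\end{equation}
where $w_0=\varphi(Y)+3\sum_{e\text{ inner}}c_e-\mu k/2$ and $k$ is the number of nodes $g_{vX}$.

Every $H\in\cC(Y)$ has a perfect matching for which equality holds. Select copies as above. For each hit $(v,X)$ of $H$ that is not a hit of $Y$, match $g_{vX}$ to the node of a main copy leading to $X$. Match every other $g_{vX}$ to $g'_{vX}$. Each selected copy at $v$ is now represented by one uncovered clique node. Match $v_1,v_2$, if present, to representatives of serving copies, and pair the remaining nodes within the clique. Part (a) follows by minimum weight perfect matching \cite{Edm}.

For (b), represent $H$ and $H'$ by perfect matchings with equality in \eqref{eq:gadget}. Their symmetric difference consists of alternating cycles. Switch these cycles in nondecreasing order of their effect on the weight. After each complete switch, the weight is at most the larger of the two original weights.

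Within a cycle, let $e_1,f_1,\ldots,e_s,f_s$ be the edges in cyclic order, where the $e_i$ are to be removed. Put $\xi_i=w(f_i)-w(e_i)$ and $\xi=\sum_i\xi_i$. Some cyclic shift has all partial sums at most $\max\{0,\xi\}$: start just after a largest partial sum of the numbers $\xi_i-\xi/s$. Renumber accordingly. For $j=0,\ldots,s-1$, take the matching obtained by removing $e_1,\ldots,e_{j+1}$ and adding $f_1,\ldots,f_j$. Auxiliary weights have absolute value at most $\Delta$, so its weight exceeds the larger original weight by at most $\Delta$.

This matching leaves two nodes uncovered. They lie in one component of the auxiliary graph, so their vertices lie in one cell. All other vertices are satisfied, and \eqref{eq:gadget} holds with an additional error of at most $\mu$. If the two vertices have odd degree, join them. Then, while a small component exists, attach it to another component by a doubled inner edge. Such an edge exists because $\cC(Y)\ne\emptyset$.

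Every small component contains one of the two exceptional vertices, so only $O(1)$ edges are added. They weigh $O(\Delta)$ and do not increase $b_T$. Consecutive matchings differ in $O(1)$ edges, and hence so do the resulting covers.
\end{proof}

\section{Conclusion}\label{sec:conc}

The metric H$p$MP has a randomized $(3/2+\varepsilon)$-approximation for $p\le\lceil n/8\rceil$ and a randomized $5/3$-approximation for $p\le\lceil n/5\rceil$. The version with at most $p$ cycles has a randomized $(3/2+\varepsilon)$-approximation for every $p$. Each of these problems contains the TSP, so a ratio appreciably below $3/2$ for any of them would give the same ratio for the TSP. The exponent in the running time is large, and the algorithm has not been implemented.

We did not reach $3/2+\varepsilon$ for $\lceil n/8\rceil<p\le\lceil n/5\rceil$, except up to the additive term $c_{\max}$. The loss comes from splitting a single cycle in Lemma \ref{lem:split}. We also give no guarantee for exactly $p$ cycles when $p>\lceil n/5\rceil$, a range that includes partition into triangles. These cases, and the removal of the randomness from Lemma \ref{lem:cells}, are left for further work.

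\begin{thebibliography}{99}

\bibitem{BBLR} J. Barrett, S. Bendayan, Y. Li, and B. Reed. Partitioning into prescribed number of cycles and mod $k$ $T$-join with slack. In \emph{Proceedings of LAGOS}, 2021.

\bibitem{Bar} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{Proceedings of FOCS}, 1996.

\bibitem{BBGS} A. Berger, V. Bonifaci, F. Grandoni, and G. Sch\"afer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. \emph{Mathematical Programming}, 128:355--372, 2011.

\bibitem{BC} I. M. Branco and J. D. Coelho. The Hamiltonian $p$-median problem. \emph{European Journal of Operational Research}, 47(1):86--95, 1990.

\bibitem{Chr} N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical report, Carnegie-Mellon University, 1976.

\bibitem{Edm} J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. \emph{Journal of Research of the National Bureau of Standards}, 69B:125--130, 1965.

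\bibitem{FLM} F. V. Fomin, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. Subexponential parameterized algorithms for planar and apex-minor-free graphs via low treewidth pattern covering. arXiv:1604.05999, 2016.

\bibitem{Garg} N. Garg. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. In \emph{Proceedings of STOC}, 2005.

\bibitem{GW} M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM Journal on Computing}, 24(2):296--317, 1995.

\bibitem{Gre} C. Greene. A multiple exchange property for bases. \emph{Proceedings of the American Mathematical Society}, 39:45--50, 1973.

\bibitem{KKO} A. R. Karlin, N. Klein, and S. Oveis Gharan. A (slightly) improved approximation algorithm for metric TSP. In \emph{Proceedings of STOC}, pages 32--45, 2021.

\bibitem{KN} M. Khachay and K. Neznakhina. Approximability of the minimum-weight $k$-size cycle cover problem. \emph{Journal of Global Optimization}, 66:65--82, 2016.

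\bibitem{KLS} J. K\"onemann, S. Leonardi, and G. Sch\"afer. A group-strategyproof mechanism for Steiner forests. In \emph{Proceedings of SODA}, 2005.

\bibitem{LS} N. Linial and M. Saks. Low diameter graph decompositions. \emph{Combinatorica}, 13:441--454, 1993.

\bibitem{Ser} A. I. Serdyukov. On some extremal walks in graphs (in Russian). \emph{Upravlyaemye Sistemy}, 17:76--79, 1978.

\bibitem{SP} M. Wan Der Maas Soares and D. L. Pereira. A 3-approximation algorithm for a particular case of the Hamiltonian $p$-median problem. arXiv:2204.12609, 2022.

\bibitem{Tut} W. T. Tutte. A short proof of the factor theorem for finite graphs. \emph{Canadian Journal of Mathematics}, 6:347--352, 1954.

\bibitem{ZLX} J. Zhao, Y. Liu, and M. Xiao. A $(1+1/\sqrt2)$-approximation for the multiple-depot traveling salesman problem. arXiv:2609.19537, 2026.

\end{thebibliography}
\end{document}
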